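\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Maximal intervals of stability under white noise]{Maximal time intervals of stability under white noise for nonautonomous systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
{\small
\begin{quote}
\noindent{\bf Mathematics Subject Classification:} 93E15, 34D10, 60H10, 60F10
\end{quote}
\begin{quote}
\noindent{\bf Abstract.}
We study an equilibrium of a uniformly Lipschitz nonautonomous system under white noise of small intensity $\mu$. A totally stable equilibrium is stable in probability on $[0,T_\mu]$, uniformly over the noise matrices with a given bound, if and only if $\mu^2\log T_\mu\to0$. We then fix a bounded Lipschitz domain with a uniformly attracted neighbourhood, and let the noise have at least the dimension of the system. For the solution issuing from the equilibrium, minus the logarithm of the least probability of staying in the domain up to time $T$ equals $\sum_{k\le T}e^{-W_k/\mu^2}$, within a factor $e^{o(\mu^{-2})}$ independent of $T$. Here $W_k$ is the least action needed to leave during $(k-1,k]$. Neither periodicity nor slow variation in time is assumed. Under exponential attraction the factor is $e^{O(\mu^{-1}|\log\mu|)}$. It is a power of $\mu$ if, moreover, the noise class is defined by a uniformly elliptic matrix bound on the covariance, and this bound and the drift are $C^{1,1}$ in space.
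\medskip

\noindent{\bf Keywords:} nonautonomous system, random perturbation, total stability, exit time, Lyapunov function
\end{quote}}

\section{Problem statement}

We are given a system
\begin{equation}\label{GS}
\frac{dx}{dt}=f(x,t),\qquad x\in\R^n,\quad t\ge0,
\end{equation}
where $f$ is continuous, $f(0,t)\equiv0$, and $|f(x,t)-f(z,t)|\le L|x-z|$ for all $x,z,t$. Its white noise perturbation is the It\^o equation
\begin{equation}\label{GSP}
dy=f(y,t)\,dt+\mu\,G(y,t)\,dw,\qquad y(0)=y_0,
\end{equation}
with an $m$-dimensional Wiener process $w$ and a small parameter $\mu>0$. The $n\times m$ matrix $G$ is always continuous, and Lipschitz in $y$ uniformly in $t$. Its Lipschitz constant is not prescribed and serves only to make \eqref{GSP} uniquely solvable. We write
$$
\sigma=\tfrac12GG^*,\qquad \|\sigma\|=\max_{i,j}|\sigma_{ij}|,\qquad
\mathcal L=\partial_t+f\cdot\nabla+\mu^2\sum_{i,j}\sigma_{ij}\partial_{x_i}\partial_{x_j},
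$$
and $\mathcal B_\varepsilon=\{|x|<\varepsilon\}$. Fix $r>0$. For a continuous function $\zeta(t)\ge0$, let $\mathcal A_\zeta$ be the class of matrices $G$ with $\|\sigma(y,t)\|\le\zeta(t)$ for $|y|\le r$, $t\ge0$. The principal case is the class $\mathcal A_h$, where $\zeta\equiv h>0$.

\begin{Def}[see \cite{S}]\label{D1}
The equilibrium is \emph{strongly stable on $[0,T_\mu]$ uniformly for $G\in\mathcal P$} if for any $\varepsilon,\nu>0$ there are $\delta,\mu_0>0$ such that
$$
\PP\Big(\sup_{0\le t\le T_\mu}|y(t)|\ge\varepsilon\Big)\le\nu
\qquad\text{whenever}\quad |y_0|<\delta,\ \ \mu<\mu_0,\ \ G\in\mathcal P .
$$
\end{Def}

Sultanov \cite{S} proved this property for $\mathcal P=\mathcal A_h$ and $T_\mu=\mu^{-N}$ with arbitrary $N$ (see also \cite{S2}, and \cite{Kal} for intervals of order $\mu^{-2}$). He assumed that there is a Lyapunov function with
\begin{equation}\label{LF}
|x|^2\le V\le A|x|^2,\qquad \partial_tV+f\cdot\nabla V\le-\gamma V\qquad(|x|\le r_0,\ t\ge0),
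\end{equation}
where $\gamma>0$, and with bounds on its first and second derivatives. Our goal is to find the longest interval of stability.

Exponentially long intervals are known in several settings. One-sided estimates come from exponential Lyapunov functions, a method which goes back to Kushner \cite[Ch.~III]{Ku} and which also applies under the hypotheses of \cite{S}. Recent bounds of this kind for contracting systems are given in \cite{LJC,LMYC}. Such estimates depend on the chosen function or metric and need not give the true exponent. For autonomous equations with nondegenerate noise, the true exponent of the exit time is the minimum of the Freidlin--Wentzell quasipotential over the boundary \cite[Ch.~4]{FW}. This law has been extended to slowly varying coefficients \cite{HIP,FK} and to coefficients uniformly close to autonomous ones \cite{AV}, by comparison with autonomous equations. Exact prefactors are known under further structural assumptions, see for instance \cite{Be,LMN}. Controlled diffusion matrices are allowed in \cite{CF}, where the time scale does not grow as the noise vanishes. These works do not determine the exit time for a general time dependence in \eqref{GS}, nor its worst case over $\mathcal A_h$.

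We prove two theorems. Theorem~\ref{Th1} describes exactly the intervals for which Definition~\ref{D1} holds, and it replaces \eqref{LF} by total stability, which does not even require attraction. Theorem~\ref{Th2}, our main result, concerns a fixed domain inside the region of uniform attraction. It gives matching upper and lower bounds for the probability of staying there, with an error uniform in the length of the interval. It holds for the worst noise in $\mathcal A_h$ and for each bounded uniformly nondegenerate noise. Both theorems apply to every system satisfying \eqref{LF}, the second one for small balls and $m\ge n$.

\section{Stability on subexponential time intervals}

We use the classical notion of stability under constantly acting perturbations.

\begin{Def}
The equilibrium of \eqref{GS} is \emph{totally stable} if for every $\varepsilon>0$ there is $\eta(\varepsilon)>0$ such that each $C^1$ path $\phi$ on an interval $[0,T]$ with $|\phi(0)|\le\eta(\varepsilon)$ and $|\dot\phi-f(\phi,t)|\le\eta(\varepsilon)$ stays in $\mathcal B_\varepsilon$.
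\end{Def}

Condition \eqref{LF} implies uniform asymptotic stability. For uniformly Lipschitz systems the latter implies total stability, by Malkin's theorem \cite[\S56]{Hahn}. The converse fails (Example~1 below). Put $\zeta_k=\int_{k-1}^k\zeta(t)\,dt$, and let $e^{-c/0}=0$ for $c>0$.

\begin{Th}\label{Th1}
Let the equilibrium of \eqref{GS} be totally stable, and let $T_\mu\in\mathbb N\cup\{\infty\}$. The equilibrium is strongly stable on $[0,T_\mu]$ uniformly for $G\in\mathcal A_\zeta$ if and only if
\begin{equation}\label{crit}
\lim_{\mu\to0}\ \sum_{k=1}^{T_\mu}\exp\Big(-\frac{c}{\mu^2\zeta_k}\Big)=0\qquad\text{for every }c>0 .
\end{equation}
For the class $\mathcal A_h$ this condition means that $\mu^2\log T_\mu\to0$.
\end{Th}

\begin{proof}
Let $0<\varepsilon<r$, and let $\tau$ be the exit time of $y$ from $\mathcal B_\varepsilon$. Put $\eta=\eta(\varepsilon/2)$ and $d=\min\{\eta/(L+1),\varepsilon/2\}$, and let $|y_0|\le\eta$. Define
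$$
Z(t)=\mu\int_0^te^{s-t}\,1_{\{s<\tau\}}G\,dw(s),\qquad
N_k(t)=\mu\int_{k-1}^te^{s-k+1}\,1_{\{s<\tau\}}G\,dw(s),
$$
the latter for $k-1\le t\le k$. Up to time $\tau$ the path $\phi=y-Z$ satisfies $\dot\phi=f(\phi+Z,t)+Z$, so that $|\dot\phi-f(\phi,t)|\le(L+1)|Z|$. Moreover,
$$
Z(t)=\sum_{k=1}^{\lceil t\rceil}e^{k-1-t}N_k(t\wedge k),
$$
and the sum of the weights is less than $2$. Let $T\in\mathbb N$. If $\sup|N_k|\le d/2$ for all $k\le T$, then $|Z|\le d$ and $|\phi|<\varepsilon/2$ on $[0,\tau\wedge T]$, and hence $\tau>T$. Each coordinate of $N_k$ has quadratic variation at most $2e^2\mu^2\zeta_k$. The exponential martingale inequality therefore gives
\begin{equation}\label{crude}
\PP(\tau\le T)\le2n\sum_{k=1}^{T}\exp\Big(-\frac{d^2}{16ne^2\mu^2\zeta_k}\Big).
\end{equation}
As $\varepsilon$ is arbitrary and we may let $T\to\infty$, condition \eqref{crit} is sufficient.

To prove necessity, take $y_0=0$ and the matrix whose only nonzero entry is $g_{11}=\sqrt{2\zeta(t)}$. On the event $\{\tau>T\}$, equation \eqref{GSP} implies
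$$
\Big|\mu\int_{k-1}^k\sqrt{2\zeta}\,dw_1\Big|\le(2+L)\varepsilon,\qquad k=1,\dots,T .
$$
These integrals are independent centered Gaussian variables with variances $2\mu^2\zeta_k$. A standard Gaussian variable exceeds $x$ in absolute value with probability at least $\frac14e^{-x^2}$. Consequently
$$
\PP(\tau>T)\le\exp\Big\{-\frac14\sum_{k=1}^T\exp\Big(-\frac{(2+L)^2\varepsilon^2}{2\mu^2\zeta_k}\Big)\Big\}.
$$
Thus stability implies \eqref{crit} for all small $c$, and so for all $c>0$.
\end{proof}

\begin{Rem}
For $T_\mu=\infty$, condition \eqref{crit} says that $\sum_ke^{-c/\zeta_k}<\infty$ for some $c>0$. It admits $\zeta(t)=1/\log(2+t)$. The result of \cite{S} on damped perturbations requires an integrable $\zeta$, although it allows $\gamma=0$, which we do not. Series of this type are known from the study of almost sure convergence under fading noise \cite{ACR,Ben}, as is the idea of treating the noise as a small perturbation on each unit interval.
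\end{Rem}

\section{Stability in a fixed domain}

Let $D\subset\mathcal B_r$ be a domain with Lipschitz boundary that contains the origin, and put $D_\rho=\{x:\operatorname{dist}(x,D)\le\rho\}$. We impose one of the following conditions on the solutions of \eqref{GS}. Each is required, for some $\rho>0$, whenever $t\ge s\ge0$ and $x(s)\in D_\rho$.
\begin{itemize}
\item[(U)] $|x(t)|\le\beta(t-s)$, where $\beta$ is bounded and tends to zero at infinity.
\item[(E)] $|x(t)|\le Ke^{-\alpha(t-s)}|x(s)|$, where $K,\alpha>0$.
\end{itemize}
Condition (E) implies (U) with an exponentially decaying $\beta$. Uniform asymptotic stability gives (U) for small balls, and \eqref{LF} gives (E) for $D=\mathcal B_\varepsilon$ with $\varepsilon<r_0/\sqrt A$. The domain need not be invariant.

Along with $\mathcal A_h$ we consider a second class of noises. Let $a(x,t)$ be a continuous, bounded, uniformly positive definite symmetric matrix, Lipschitz in $x$ uniformly in $t$. Let $\mathcal E_a$ consist of the matrices $G$ with $\sigma\le a$, in the sense of quadratic forms, for $|y|\le r$. For $a=h\,\mathrm{Id}$ this is the analogue of $\mathcal A_h$ for the operator norm, and it equals $\mathcal A_h$ when $n=1$. Set
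$$
\Lambda(x,v,t)=
\begin{cases}
\dfrac1{4h}\,|v-f(x,t)|_\infty^2&\text{for the class }\mathcal A_h,\\[3mm]
\dfrac14\,a^{-1}(x,t)\big(v-f(x,t)\big)\cdot\big(v-f(x,t)\big)&\text{for the class }\mathcal E_a,
\end{cases}
$$
where $|u|_\infty=\max_i|u_i|$. The \emph{action} of an absolutely continuous path is $I(\phi)=\int\Lambda(\phi,\dot\phi,t)\,dt$. Let $W_k$ be the infimum of $I(\phi)$ over the paths with $\phi(0)=0$ that reach $\partial D$ for the first time at some moment in $(k-1,k]$ and end there. Define
$$
S_\mu(T)=\sum_{k=1}^Te^{-W_k/\mu^2},\qquad \tau=\inf\{t:y(t)\notin D\}.
$$

\begin{Th}\label{Th2}
Assume {\rm(U)}. Let $m\ge n$ and $y_0=0$, and let $\mathcal P$ be $\mathcal A_h$ or $\mathcal E_a$. There are $\mu_0>0$ and a function $R(\mu)$ such that, for all $\mu<\mu_0$ and all $T\in\mathbb N$,
\begin{equation}\label{main}
\exp\big\{-e^{R(\mu)}S_\mu(T)\big\}\le\inf_{G\in\mathcal P}\PP(\tau>T)\le\exp\big\{-e^{-R(\mu)}S_\mu(T)\big\},
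\end{equation}
where
\begin{itemize}
\item[(i)] $R(\mu)=o(\mu^{-2})$;
\item[(ii)] $R(\mu)=O(\mu^{-1}|\log\mu|)$ if {\rm(E)} holds;
\item[(iii)] $R(\mu)=O(|\log\mu|)$ if {\rm(E)} holds, $\mathcal P=\mathcal E_a$, and $\partial_xf$, $\partial_xa$ exist and are Lipschitz in $x$ uniformly in $t$.
\end{itemize}
In $\mathcal A_h$ the right inequality is realized by a matrix independent of $y$, chosen according to $\mu$ and $T$. In $\mathcal E_a$ it is realized by every $G$ with $\sigma=a$. The quantities $\mu_0$ and $R$ depend only on $n$, $D$, $L$, on $h$ or the bounds for $a$, and on the data in {\rm(U)}, {\rm(E)} and {\rm(iii)}.
\end{Th}

The proof has three parts. Lemma~\ref{L1} shows that the action forgets the initial point of a path. This reduces the problem to time windows of length $O(|\log\mu|)$. On such a window, Lemma~\ref{L2} constructs a Lyapunov function from the least action, and Lemma~\ref{L3} steers the solution out of $D$. Several tools are borrowed: the turnpike argument of optimal control, Fleming's logarithmic transformation and its control interpretation \cite{Fl}, and the semiconcavity of value functions \cite{CS}. The error in (iii) has the same order as the optimal vanishing viscosity rate on a fixed time interval \cite{CD}.

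\subsection*{Preliminary estimates}
Below, $\mu$ is small, and $C,c$ denote positive constants that depend only on the quantities listed in the theorem. We multiply $f$ by a smooth cutoff equal to $1$ on a ball containing all solutions that start in $D_\rho$. This preserves the hypotheses, $\tau$ and $W_k$. So we may assume that $f$ is bounded.

Write $\Lambda=\Lambda(x,v,t)$. Then $c|v-f|^2\le\Lambda\le C|v-f|^2$. Expanding the square and using $|f(x+\xi,t)-f(x,t)|\le C\min\{|\xi|,1\}$, we get, for all $\xi,\eta\in\R^n$,
\begin{equation}\label{La1}
\Lambda(x+\xi,v+\eta,t)\le\Lambda+C\big((1+\Lambda)|\xi|+(1+\Lambda)^{1/2}|\eta|+|\eta|^2\big).
\end{equation}
In case (iii), the derivatives $\Lambda_x$ and $\Lambda_v$ are Lipschitz in $x$ with constants $C(1+|v|^2)$ and $C(1+|v|)$, and $\Lambda_{vv}$ is bounded. Hence in that case
\begin{equation}\label{La2}
\Lambda(x+\xi,v+\eta,t)\le\Lambda+\Lambda_x\cdot\xi+\Lambda_v\cdot\eta+C\big((1+\Lambda)|\xi|^2+|\eta|^2\big).
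\end{equation}
For $G\in\mathcal P$, $x\in\overline D$ and $p\in\R^n$ we also have
\begin{equation}\label{La3}
\Lambda(x,f+2\sigma p,t)\le\sigma p\cdot p .
\end{equation}
For $\mathcal A_h$ this follows from $(\sigma p)_i^2\le\sigma_{ii}\,\sigma p\cdot p$, and for $\mathcal E_a$ from $\sigma a^{-1}\sigma\le\sigma$.

Let $\phi$ be a path on a subinterval $[s,s']$ of length at most $b$, and let $x(t)$ solve \eqref{GS} with $x(s)=\phi(s)$. Gronwall's inequality gives
\begin{equation}\label{Gr}
|\phi(t)-x(t)|\le C_b\,I(\phi)^{1/2},\qquad s\le t\le s'.
\end{equation}
We claim that there are constants $W_\pm$ with
\begin{equation}\label{Wpm}
0<W_-\le W_k\le W_+-1\qquad\text{for all }k.
\end{equation}
For the upper bound, wait at $0$ until time $k-1$ and then move linearly to a nearest point of $\partial D$. For the lower bound, let $\mathcal B_{2d}\subset D$. Since $|x(t)|\le\min\{e^{L(t-s)}|x(s)|,\beta(t-s)\}$, there is $d'\in(0,d)$ such that solutions starting in $\overline{\mathcal B}_{d'}$ stay in $\mathcal B_d$. Choose $b$ with $\beta(b)\le d'/2$. If $\phi(0)=0$ and $C_bI(\phi)^{1/2}\le d'/2$, then by \eqref{Gr} and induction $|\phi(jb)|\le d'$ for all $j$, and $\phi$ stays in $\mathcal B_{2d}$. This proves \eqref{Wpm}.

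Now let $I(\phi)\le W_+$. Then
\begin{equation}\label{Ho}
|\phi(t')-\phi(t'')|\le C|t'-t''|^{1/2}\qquad\text{for }|t'-t''|\le1 .
\end{equation}
In particular there is $t_0\in(0,1)$ such that no path of this kind joins $\mathcal B_d$ to $\partial D$ in time $t_0$ or less. If $\phi$ ends at time $t$ and $0<\theta\le1$, we call $\chi(t')=(1-(t-t')/\theta)_+$ the \emph{ramp of length $\theta$}. Integrating \eqref{La1} over the support of $\chi$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{R1}
I(\phi+\chi\xi)\le I(\phi)+C\big(|\xi|\theta^{-1/2}+|\xi|^2\theta^{-1}\big).
\end{equation}
The same holds for a ramp at the initial point. In case (iii), \eqref{La2} gives
\begin{equation}\label{R2}
I(\phi+\chi\xi)+I(\phi-\chi\xi)\le2I(\phi)+C|\xi|^2\theta^{-1}.
\end{equation}

\begin{Lem}\label{L1}
There is a function $\omega(\ell)\to0$, $\ell\to\infty$, with the following property. For large $\ell$, any $s\ge0$ and any path $\phi:[s,s+\ell]\to D_\rho$ of finite action, there is a path $\psi$ on $[s,s+\ell]$ such that
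$$
\psi(s)=0,\qquad\psi(s+\ell)=\phi(s+\ell),\qquad I(\psi)\le I(\phi)+\omega(\ell).
$$
Under {\rm(E)} one can take $\omega(\ell)=Ce^{-c\ell}$.
\end{Lem}

\begin{proof}
Fix $b\ge1$. For $0\le j\le J=\lfloor\ell/b\rfloor$ put $s_j=s+jb$ and $X_j=|\phi(s_j)|^2$, and let $I_j$ be the action of $\phi$ on $[s,s_j]$. For $j\ge1$ let $\psi_j$ vanish until time $s_j-1$, be linear on $[s_j-1,s_j]$, and coincide with $\phi$ from time $s_j$ on. Since $|f(x,t)|\le C|x|$,
$$
I(\psi_j)-I(\phi)\le C_1X_j-I_j .
$$
If the right side is negative for some $j\ge1$, we are done. So assume that $I_j\le C_1X_j\le C$ for all $j$. It suffices to find $j\ge1$ with small $X_j$.

For some $j$ we have $I_j-I_{j-1}\le C/J$. By \eqref{Gr}, $X_j\le2\beta(b)^2+CC_b^2/J$ for this $j$. Taking first $b$ and then $\ell$ large proves the claim under (U).

Under (E), fix $b$ with $Ke^{-\alpha b}\le1/2$. Then \eqref{Gr} gives $X_j\le\frac12X_{j-1}+C_2(I_j-I_{j-1})$. The numbers $Y_j=C_2I_j-X_j$ satisfy $|Y_j|\le CX_j\le C$, and so, with some $c\in(0,1)$,
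$$
Y_j-Y_{j-1}\ge\tfrac12X_{j-1}\ge c|Y_{j-1}| .
$$
If $Y_i\le0$, this implies $|Y_i|\le(1-c)^i|Y_0|$. If $Y_i>0$, it implies $Y_i\le(1+c)^{i-J}Y_J$. For $j=\lfloor J/2\rfloor$ we conclude that $X_j\le2(Y_{j+1}-Y_j)\le Ce^{-c\ell}$.
\end{proof}

We enlarge $\omega$ so that $\omega(\ell)\ge\beta(\ell-1)$, and fix the parameters
$$
\ell=\lceil K_0|\log\mu|\rceil,\qquad
\lambda=\begin{cases}\mu&\text{in cases (i), (ii)},\\ \mu^2&\text{in case (iii)},\end{cases}
\qquad \Delta=\omega(\ell)+\lambda\ell .
$$
Here $K_0\ge1$ is a constant, taken under (E) so large that $\omega(\ell)\le\mu^2$. We shall prove \eqref{main} with $R=C\Delta/\mu^2$, which gives (i)--(iii). Note that $\Delta\to0$ and $\Delta/\mu^2\ge\ell$.

\subsection*{The Lyapunov function}

\begin{Lem}\label{L2}
Let $k\ge1$, $s=(k-1-\ell)_+$ and $M_k=\min_{s<j\le k}W_j$. For every $G\in\mathcal P$,
$$
\PP(k-1<\tau\le k)\le e^{(C\Delta-M_k)/\mu^2}\,\PP(\tau>s).
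$$
\end{Lem}

\begin{proof}
Fix a smooth function $F\ge0$ that vanishes on $\overline D$ and equals a constant outside $D_{\rho/2}$. By \eqref{Ho}, this constant can be taken so large that every path of duration at least $1$ with $I(\phi)+\int F(\phi)\,dt\le W_+$ stays in $D_\rho$. Put $g(x)=|x|^2/\lambda$ if $s=0$, and $g=0$ if $s>0$. For paths on $[s,t]$ define
$$
\mathcal J(\phi)=g(\phi(s))+I(\phi)+\int_s^tF(\phi)\,dt',\qquad
U(x,t)=\min\Big\{W_+,\ \inf_{\phi(t)=x}\mathcal J(\phi)\Big\}.
$$

\emph{Step 1: regularity of $U$.} Let $\theta=\theta(t)=\min\{1,t-s+\lambda\}$. We claim that
\begin{equation}\label{U1}
|U(x+\xi,t)-U(x,t)|\le C\theta^{-1/2}|\xi|,
\end{equation}
and that in case (iii)
\begin{equation}\label{U2}
U(x+\xi,t)+U(x-\xi,t)-2U(x,t)\le C\theta^{-1}|\xi|^2 .
\end{equation}
Suppose $U(x,t)<W_+$. Take an almost minimizing path $\phi$ and compare it with $\phi\pm\chi\xi$, where $\chi$ is the ramp of length $\theta$. The action obeys \eqref{R1} and, in case (iii), \eqref{R2}. The integral of $F$ obeys the same bounds. So does the term $g$: if $s=0$, then $|\phi(0)|\le C\sqrt\lambda$ and $\chi(0)\le\lambda/\theta\le1$, whence
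$$
\frac{2\chi(0)|\phi(0)||\xi|}{\lambda}\le C\theta^{-1/2}|\xi|,\qquad
\frac{\chi(0)^2|\xi|^2}{\lambda}\le\theta^{-1}|\xi|^2 .
$$
We obtain \eqref{U2} and the bound $U(x+\xi,t)-U(x,t)\le C(\theta^{-1/2}|\xi|+\theta^{-1}|\xi|^2)$. Both are trivial if $U(x,t)=W_+$. Subdividing the segment $[x,x+\xi]$ gives \eqref{U1}.

Prolonging a path with a constant velocity $v$, we find that for $\delta>0$
\begin{equation}\label{DP}
U(x+\delta v,t+\delta)-U(x,t)\le\int_0^\delta\big(\Lambda(x+t'v,v,t+t')+F(x+t'v)\big)\,dt' .
\end{equation}
In particular $U(x,t+\delta)\le U(x,t)+C\delta$. Restricting a path to $[s,t]$ and using \eqref{Ho} and \eqref{U1}, we also get $U(x,t+\delta)\ge U(x,t)-C\sqrt{\delta/\lambda}$ for $\delta\le1$.

\emph{Step 2: boundary values.} Let $x\in\partial D$ and $k-1\le t\le k$. If $t-s\le t_0$, then $s=0$. A path with $\mathcal J<W_+$ then starts in $\mathcal B_d$ and cannot reach $x$, so $U(x,t)=W_+$. If $t-s>t_0$, we claim that
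\begin{equation}\label{U3}
U(x,t)\ge M_k-C\Delta .
\end{equation}
Let $\phi(t)=x$ and $\mathcal J(\phi)<W_+$. If $s>0$, the path stays in $D_\rho$. We modify it on $[s,k-1]$ by Lemma~\ref{L1} and extend it by zero to $[0,s]$. If $s=0$, we move its initial point to $0$ by a ramp of length $t_0$. This adds at most $C|\phi(0)|\le g(\phi(0))+C\lambda$ to the action. In both cases we get a path from the origin with action at most $\mathcal J(\phi)+C\Delta$, whose first visit to $\partial D$ lies in $(s,k]$. This proves \eqref{U3}.

\emph{Step 3: smoothing.} Let $\varrho$ and $\varrho_0$ be fixed smooth probability densities with compact supports in $\mathcal B_1$ and $(0,1)$. For $0<\lambda'\le\lambda^3$ put
$$
Q(x,t)=\iint U(x+\lambda\xi,t+\lambda't')\,\varrho(\xi)\varrho_0(t')\,d\xi\,dt' .
$$
By Step~1, $|Q-U|\le C\lambda\theta^{-1/2}\le C\sqrt\lambda$. Together with Step~2 and \eqref{Wpm}, this gives
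\begin{equation}\label{Q1}
Q\ge M_k-C\Delta\qquad\text{on }\partial D\times[k-1,k].
\end{equation}
Since $U(\cdot,s)\le g$ and $y_0=0$, we also have $Q(y(s),s)\le C\lambda$. The function $\theta$ is nondecreasing, so \eqref{U1} gives $|\nabla Q|^2\le C/\theta$ and $|\nabla^2Q|\le C/(\lambda\sqrt\theta)$. In case (iii), \eqref{U2} gives $\nabla^2Q\le C\theta^{-1}\mathrm{Id}$. By the choice of $\lambda$, in all three cases
\begin{equation}\label{Q2}
\mu^2\operatorname{tr}(\sigma\nabla^2Q)\le C\lambda/\theta\qquad\text{on }\overline D\times[s,k].
\end{equation}

Now average \eqref{DP}, divide by $\delta$, and let $\delta\to0$. The functions $f$ and $a$ are uniformly continuous on compact sets, and $F=0$ on $\overline D$. Hence, by \eqref{La1}, if $\lambda'$ is small enough, then
$$
\partial_tQ+v\cdot\nabla Q\le\Lambda(x,v,t)+C\lambda(1+|v|^2)
\qquad\text{on }\overline D\times[s,k],\ \text{for all }v\in\R^n .
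$$
Only $\lambda'$ depends on the moduli of continuity in time, and no constant depends on $\lambda'$. We choose $v=f+2\sigma\nabla Q$ and use \eqref{La3} to get
\begin{equation}\label{Q3}
\partial_tQ+f\cdot\nabla Q+\sigma\nabla Q\cdot\nabla Q\le C\lambda/\theta .
\end{equation}

\emph{Step 4: the supermartingale.} By \eqref{Q2} and \eqref{Q3}, for a large constant $C_3$ the function
$$
\mathcal V(x,t)=\exp\Big\{\frac1{\mu^2}\Big(Q(x,t)-C_3\lambda\int_s^t\frac{dt'}{\theta(t')}\Big)\Big\}
$$
satisfies $\mathcal L\mathcal V\le0$ on $\overline D\times[s,k]$. It\^o's formula yields
$$
\EE\big[\mathcal V(y(\tau\wedge k),\tau\wedge k);\ \tau>s\big]\le e^{C\lambda/\mu^2}\,\PP(\tau>s).
$$
We have $\int_s^k\theta^{-1}dt\le\ell+1+|\log\lambda|\le C\ell$. So, by \eqref{Q1}, $\mathcal V(y(\tau),\tau)\ge e^{(M_k-C\Delta)/\mu^2}$ on the event $\{k-1<\tau\le k\}$. The lemma follows.
\end{proof}

\subsection*{The destabilizing noise}
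For the class $\mathcal A_h$ we put $\varkappa=\mu+\omega(\ell)$ and use the matrices $G=(2\sigma)^{1/2}$, padded with zero columns if $m>n$, where
\begin{equation}\label{sig}
\sigma(t)=h\big((1-\varkappa)\,\mathsf e(t)\mathsf e(t)^*+\varkappa\,\mathrm{Id}\big)
\end{equation}
and $\mathsf e(t)$ is a continuous vector function with $|\mathsf e|_\infty\le1$. They belong to $\mathcal A_h$. For the class $\mathcal E_a$ we use any $G$ with $\sigma=a$, for instance $(2a)^{1/2}$ padded in the same way.

\begin{Lem}\label{L3}
Let $k\ge1$ and $s=(k-1-2\ell)_+$. Let the solution of \eqref{GSP} start at time $s$ from a point $x\in D$, where $x=0$ if $s=0$. For the matrix $G$ just described, it leaves $D$ by time $k$ with probability at least
$$
p_k=e^{-(W_k+C\Delta)/\mu^2}.
$$
In the case of $\mathcal A_h$ this holds for a suitable function $\mathsf e$ on $[s,k]$ that is independent of $x$ and vanishes at both ends.
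\end{Lem}

\begin{proof}
\emph{Step 1: a reference path.} Take a path from the definition of $W_k$ with action at most $W_k+\lambda$. It ends at a time $t_1\in(k-1,k]$, and $t_1>t_0$. If $s>0$, modify it on $[s+\ell,k-1]$ by Lemma~\ref{L1} and set it equal to zero on $[s,s+\ell]$. As $\partial D$ is Lipschitz, there is a closed ball of radius $\mu^2$ outside $D$ whose center lies within $C\mu^2$ of the endpoint. Move the endpoint to this center by a ramp of length $t_0$. The result is a path $\psi_0$ on $[s,t_1]$ with $\psi_0(s)=0$.

If $s>0$, define $\psi_x$ by changing $\psi_0$ on $[s,s+\ell]$: follow the solution of \eqref{GS} from $x$ until time $s+\ell-1$, and then move linearly to $0$. Put $u_x=\dot\psi_x-f(\psi_x,t)$. Since $\beta(\ell-1)\le\omega(\ell)$,
\begin{equation}\label{ref}
I(\psi_x)\le W_k+C\Delta,\qquad\int_s^{t_1}|u_x-u_0|^2dt\le C\omega(\ell)^2 .
\end{equation}
For the class $\mathcal A_h$, we approximate the measurable function $u_0/|u_0|_\infty$ (taken to be zero where $u_0=0$) by a continuous $\mathsf e$ with $|\mathsf e|_\infty\le1$ and $\mathsf e(s)=\mathsf e(k)=0$, so that
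\begin{equation}\label{appr}
\int_s^{t_1}\big|u_0-|u_0|_\infty\mathsf e\big|^2dt\le\mu^2 .
\end{equation}

\emph{Step 2: a change of drift.} Now let $\theta(t)=\min\{1,t_1-t+\mu^4\}$, so that $\int_s^{t_1}\theta^{-1}dt\le C\ell$. Let $z$ solve
$$
dz=-\theta^{-1}z\,dt+\mu\,G(\psi_x+z,t)\,dw,\qquad z(s)=0 .
$$
Then $\EE z(t)=0$ and $\frac d{dt}\EE|z|^2\le-2\theta^{-1}\EE|z|^2+C\mu^2$. As $\dot\theta\ge-1$, comparison gives
\begin{equation}\label{z}
\EE|z(t)|^2\le C\mu^2\theta(t).
\end{equation}
In particular $|z(t_1)|\le\mu^2$ with probability at least $1-C\mu^2$. With at least this probability the process $\tilde y=\psi_x+z$ leaves $D$ by time $t_1$.

The process $\tilde y$ solves \eqref{GSP} with the additional drift
$$
\tilde u=\dot\psi_x-\theta^{-1}z-f(\psi_x+z,t).
$$
For fixed $\mu$ the matrices $\sigma$ and $\sigma^{-1}$ are bounded, $\dot\psi_x\in L^2$, and $z(t)$ has sub-Gaussian tails uniformly in $t$. So Novikov's condition holds on short subintervals. By Girsanov's theorem, the relative entropy of the law of $\tilde y$ with respect to the law of $y$ on $[s,t_1]$ is at most $\mathcal H/\mu^2$, where
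$$
\mathcal H=\EE\int_s^{t_1}\tfrac14\,\sigma^{-1}(\tilde y,t)\,\tilde u\cdot\tilde u\,dt .
$$

\emph{Step 3: the bound $\mathcal H\le W_k+C\Delta$.} For $\mathcal E_a$ the integrand equals $\Lambda(\psi_x+z,\dot\psi_x-\theta^{-1}z,t)$. Write $\Lambda=\Lambda(\psi_x,\dot\psi_x,t)$. By \eqref{La1} and \eqref{z}, the expectation of the integrand is at most $\Lambda+C\mu(\Lambda+\theta^{-1})$. In case (iii) we use \eqref{La2} instead. Its linear terms have mean zero, so the expectation is at most $\Lambda+C\mu^2(\Lambda+\theta^{-1})$. Integration and \eqref{ref} give the bound.

For $\mathcal A_h$ we use the identity $\frac14\sigma^{-1}u\cdot u=\max_p(u\cdot p-\sigma p\cdot p)$ and maximize separately over the two terms of \eqref{sig}. With $\xi=\tilde u-|u_0|_\infty\mathsf e$, this gives
$$
\tfrac14\sigma^{-1}\tilde u\cdot\tilde u\le\frac{|u_0|_\infty^2}{4h(1-\varkappa)}+\frac{|\xi|^2}{4h\varkappa}.
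$$
Here
$$
\xi=(u_0-|u_0|_\infty\mathsf e)+(u_x-u_0)+\big(f(\psi_x,t)-f(\psi_x+z,t)\big)-\theta^{-1}z .
$$
By \eqref{ref}--\eqref{z}, $\EE\int|\xi|^2dt\le C(\omega(\ell)^2+\mu^2\ell)\le C\varkappa\Delta$, because $\lambda=\mu$ for this class. Since $\varkappa\le\Delta$, we get $\mathcal H\le I(\psi_0)/(1-\varkappa)+C\Delta\le W_k+C\Delta$.

\emph{Step 4.} Let $P$ and $\tilde P$ be the probabilities that $y$ and $\tilde y$ leave $D$ by time $t_1$. Relative entropy does not increase when the laws are restricted to one event and its complement. Therefore $\tilde P\log(1/P)\le\mathcal H/\mu^2+\log2$. As $\tilde P\ge1-C\mu^2$ and $\mathcal H\le C$, it follows that
$$
\log(1/P)\le\mathcal H/\mu^2+C\le(W_k+C\Delta)/\mu^2 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
Let $G\in\mathcal P$ and $P_k=\PP(\tau>k)$, and let $q_k=e^{(C\Delta-M_k)/\mu^2}$ be the factor in Lemma~\ref{L2}. By \eqref{Wpm}, $q_k\le1/(4\ell)$ for all $k$ when $\mu$ is small. We show by induction that $P_k\ge(1-2q_k)P_{k-1}$. If this holds for all smaller indices, then $P_{k-1}\ge\frac12P_s$ with $s=(k-1-\ell)_+$. Lemma~\ref{L2} then gives $P_{k-1}-P_k\le q_kP_s\le2q_kP_{k-1}$, as required. Each $W_j$ enters at most $\ell+1$ of the minima $M_k$, so
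$$
-\log P_T\le4\sum_{k=1}^Tq_k\le4(\ell+1)\,e^{C\Delta/\mu^2}S_\mu(T).
$$
This is the left inequality in \eqref{main}.

For the right inequality, split $\{1,\dots,T\}$ into residue classes modulo $2\ell+1$. Some class $\mathcal K$ carries at least the fraction $1/(2\ell+1)$ of the sum $S_\mu(T)$. The windows $[(k-1-2\ell)_+,k]$, $k\in\mathcal K$, have disjoint interiors. In the case of $\mathcal A_h$, the functions $\mathsf e$ from Lemma~\ref{L3}, extended by zero, join into one continuous function and define one matrix $G(t)\in\mathcal A_h$. By the Markov property,
$$
\PP(\tau>T)\le\prod_{k\in\mathcal K}(1-p_k)\le\exp\Big\{-\frac{e^{-C\Delta/\mu^2}}{2\ell+1}\,S_\mu(T)\Big\}.
$$
Since $\Delta/\mu^2\ge\ell$, the factors that are linear in $\ell$ can be absorbed into $R=C\Delta/\mu^2$.
\end{proof}

When the time dependence is almost periodic, the sum $S_\mu$ is governed by the single number $W_*=\inf_kW_k$.

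\begin{Cor}\label{C1}
In the setting of Theorem~\ref{Th2}, let $f$ (and $a$, if $\mathcal P=\mathcal E_a$) be almost periodic in $t$, uniformly for $x\in\overline D$. Then, for some $R'(\mu)=o(\mu^{-2})$,
$$
\sup_{G\in\mathcal P}\PP\big(\tau\le e^{W_*/\mu^2-R'(\mu)}\big)\to0,\qquad
\sup_{G\in\mathcal P}\PP\big(\tau\le e^{W_*/\mu^2+R'(\mu)}\big)\to1\qquad(\mu\to0).
$$
If the coefficients are autonomous or have a common period, then in cases {\rm(ii)} and {\rm(iii)} one can take $R'$ of the order stated there for $R$.
\end{Cor}

\begin{proof}
We always have $S_\mu(T)\le Te^{-W_*/\mu^2}$. This gives the first limit whenever $R'\ge R+|\log\mu|$, with no assumption on the time dependence.

Given $\eta>0$, take a path from $0$ to $\partial D$ with action below $W_*+\eta$. Translate it by sufficiently accurate almost periods, and let it wait at $0$ beforehand. We see that the indices $k$ with $W_k\le W_*+2\eta$ have bounded gaps. Thus $S_\mu(T)\ge c_\eta Te^{-(W_*+2\eta)/\mu^2}$ for $T\ge T_\eta$. Letting $\eta\to0$ slowly with $\mu$ gives the second limit.

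In the periodic case, Lemma~\ref{L1} provides a path from $0$ to $\partial D$ of duration at most $\ell$ and action at most $W_*+\Delta$. Its translates by periods give $S_\mu(T)\ge cTe^{-(W_*+\Delta)/\mu^2}$ for $T\ge C\ell$, where the constants also depend on the period. So we can take $R'=C\Delta/\mu^2$.
\end{proof}

\begin{Rem}
Theorem~\ref{Th2} extends to $|y_0|\le\delta$, with a small $\delta$ independent of $\mu$, at the price of an additive error $O(e^{-c/\mu^2})$ in both exponents in \eqref{main}. Indeed, Lemmas~\ref{L2} and~\ref{L3} do not use $y_0$ when $s>0$, and the first $2\ell+1$ indices are controlled by \eqref{crude} and \eqref{Wpm}. Also, since the constants do not involve the moduli of continuity in time, $f$ and $a$ may depend on $\mu$, as long as the hypotheses hold uniformly. Both slow and rapid variation in time are therefore covered.
\end{Rem}

\begin{Rem}
The order in (iii) cannot be improved. For $dy=-y\,dt+\mu\,dw$ and $D=(-1,1)$ we have $W_k\ge1$, so \eqref{main} gives $\EE\tau\ge ce^{1/\mu^2-R}$. On the other hand,
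$$
\EE\tau=\frac2{\mu^2}\int_0^1\!\!\int_0^xe^{(x^2-z^2)/\mu^2}dz\,dx\sim\frac{\sqrt\pi}2\,\mu\,e^{1/\mu^2},
$$
and hence $R\ge|\log\mu|-C$. We do not claim that (ii) is optimal, and we do not know whether (iii) holds for $\mathcal A_h$ when $n\ge2$.
\end{Rem}

\section{Examples}

1. For the equation $\dot x=x^2\sin(1/x)$, equilibria accumulate at the origin. So the origin is not asymptotically stable, and \eqref{LF} fails. However, $f$ is odd and takes negative values at arbitrarily small positive points, which implies total stability. By Theorem~\ref{Th1}, the origin is strongly stable on $[0,T_\mu]$ uniformly for $G\in\mathcal A_h$ exactly when $\mu^2\log T_\mu\to0$.

\smallskip
2. The equation $\dot x=-x(1-x^2)/(1+x^2)$ was shown in \cite{S} to be stable on intervals of polynomial length. Here $f=-\Phi'$ with $\Phi(x)=\log(1+x^2)-x^2/2$. Let $D=(-\varepsilon,\varepsilon)$ with $\varepsilon<\min\{1,r\}$. The inequality $(\dot\phi+\Phi'(\phi))^2\ge4\dot\phi\,\Phi'(\phi)$ is an equality along time-reversed solutions, so $W_*=\Phi(\varepsilon)/h$. Since $n=1$, case (iii) applies to $\mathcal A_h$. By Corollary~\ref{C1}, the longest time for which the solution stays in $D$ with probability tending to one, uniformly for $G\in\mathcal A_h$, is
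$$
\mu^{O(1)}\exp\Big(\frac{\log(1+\varepsilon^2)-\varepsilon^2/2}{h\mu^2}\Big).
$$

3. Without recurrence in time, the whole sum $S_\mu$ is needed. Consider
$$
dy=-b(t)\,y\,dt+\mu\,dw,\qquad y(0)=0,\qquad D=(-1,1),
$$
so that $a=1/2$ and $r=1$. Fix $1<p<2$. Let $b$ be continuous with values in $[1,2]$, equal to $1$ on the intervals $[j^p,j^p+\log j]$, $j\in\mathbb N$, and equal to $2$ at distance at least $1$ from them. By the Cauchy--Schwarz inequality, a path from $0$ that reaches $\pm1$ at time $t$ has action at least
$$
\Big(2\int_0^t\exp\Big\{-2\int_s^tb(t')\,dt'\Big\}ds\Big)^{-1}.
$$
Hence $W_k\ge1$ for all $k$. Also, for each $\eta>0$, we have $W_k\ge2-\eta$ for all but $O(T^{1/p}\log T)$ indices $k\le T$. For $k=\lfloor j^p+\log j\rfloor$, the path that waits at $0$ until time $j^p$ and then follows $\sinh(t-j^p)/\sinh(k-j^p)$ shows that $W_k\to1$ as $j\to\infty$. So, for large $T$,
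$$
c_\eta T^{1/p}e^{-(1+\eta)/\mu^2}\le S_\mu(T)\le C_\eta T^{1/p}\log T\;e^{-1/\mu^2}+Te^{-(2-\eta)/\mu^2}.
$$
Theorem~\ref{Th2} now gives $\mu^2\log\tau\to p$ in probability. The exponent lies strictly between the barriers $1$ and $2$ of the two regimes, and it is determined by how often the weaker regime occurs.

\end{document}
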